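# Monotone Tracking with Pure Delay: The Sharp Cost of Finite Controller Order and an Airy Limit Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable, minimum-phase, strictly proper rational plant with a known pure delay $L$ is controlled by a rational controller of order at most $n$ acting on the tracking error. The command is unconstrained. As $n\to\infty$, the infimum of the absolute error area over internally stable loops with a monotone unit-step response is

$$
L\left[1+\frac{\log n+(\zeta+o(1))\,(4\pi^2\log n)^{1/3}}{\pi^2 n}\right],
$$

where $-\zeta=-2.3381\ldots$ is the first zero of the Airy function. Every sequence of monotone loops reaching both terms has the same rescaled limiting response, with slope $[\mathrm{Ai}(-x)/(x-\zeta)]^2$. If only overshoot is forbidden, or if no shape condition is imposed, the least excess over $L$ has exact order $L/n$. Excluding backward motion therefore costs a logarithmic factor that excluding overshoot does not. The monotone lower bound rests on an exact inequality between controller order and closed-loop bandwidth. The delay is retained exactly throughout.

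## 1. Introduction

A dead time $L$ forces an error area of at least $L$ after a unit step. To come close to that value, the output must rise abruptly when the waiting interval ends. The rise then passes through the controller and returns one dead time later as an echo. An exact internal copy of the delay cancels the echo, but a controller with finitely many states can only reduce it. Whatever remains may push the output backwards. It is natural to ask how fast a monotone response can be with $n$ controller states, and what the fastest responses look like.

The question is suggested by the analysis of the MIACE criterion in Tomov (2026), which describes the two ends of the scale for a first-order plant. A pole-cancelling PI controller with a monotone output has an error area of at least $\mathrm eL$. A controller containing a delay block brings the area arbitrarily close to $L$. That work also constructs controllers of the same order as a positive cascade, and it keeps backward motion separate from overshoot. It does not describe how the attainable area depends on the controller order.

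Here that dependence is determined for large orders. The plant is any stable, minimum-phase, strictly proper rational system followed by a delay, and the controller acts on the error alone. In units of $L$, the least excess area of a monotone response is $b_n+(\zeta+o(1))w_n$, where

$$
b_n=\frac{\log n}{\pi^2n},\qquad w_n=\frac{(4\pi^2\log n)^{1/3}}{\pi^2n}. \tag{1}
$$

An asymptotically optimal loop waits for an additional time $b_n$. It then rises on the shorter scale $w_n$, along a curve that does not depend on the plant (Theorem 8). A response that may move backwards, but may not cross its target, needs an excess of order only $1/n$ (Theorem 9).

Monotone tracking has an established literature. Lin and Fang (1997) separate it from nonovershooting tracking. Taghavian (2025) relates controller order to decay rate for plants without delay, and Gülgönül (2026) minimizes the settling time of monotone PI loops with delay. Optimal rates for rational approximation of delay systems are given by Glover, Lam and Partington (1991). Nonnegative rational approximations of a delay are studied by Horváth, Horváth and Telek (2020) and by Battagliola and Peralta (2026). These approximation results concern a rational function in open loop. The sign condition here concerns a closed loop that still contains the delay.

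Several tools are classical. The rank of a Loewner matrix bounds a rational degree (Antoulas and Anderson, 1986). The Poisson estimate in Section 4 refines the complementary sensitivity integral of Middleton (1991). Quadrature at the zeros of an entire function belongs to the theory of de Branges (1968), and the limiting slope is the square of a normalized section of the Airy kernel (Tracy and Widom, 1994). The controllers have the internal-model form of García and Morari (1982). Their sign analysis uses convolution series and a finite-support delay remainder, following Tomov (2026). The contributions are the order inequality, the two-term law with its limit profile, and the separation of the two shape conditions.

## 2. Plant, normalization, and three response classes

Let the plant be $G_0(s)e^{-Ls}$ with $L>0$. The nonzero real rational function $G_0$ is strictly proper and has order $N$. All its poles and zeros lie in the open left half-plane. Put $\theta=t/L$ and $p=Ls$, and absorb the static gain into the controller:

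$$
P(p)=H(p)e^{-p},\qquad H(0)=1.
$$

A unit step is applied from rest, and a proper real rational controller $C$ acts on $e=1-y$. Its order is its McMillan degree. It is *admissible* if the loop is internally exponentially stable and $A_e=\int_0^\infty|e|\,d\theta$ is finite.

**Table 1.** Notation. The infima are over admissible controllers of order at most $n$.

| Symbol | Meaning |
|---|---|
| $f$ | Shifted error $f(\theta)=e(1+\theta)$ |
| $a$ | Excess area $A_e-1$ |
| $a_n^{\rm all}$ | Infimum of $a$ with no shape condition |
| $a_n^{\rm no}$ | Infimum of $a$ subject to $y\le1$ |
| $a_n^{\rm mon}$ | Infimum of $a$ subject to $y$ being nondecreasing |
| $\ell$ | $\log n$ |
| $\zeta=\zeta_1<\zeta_2<\cdots$ | Zeros of $\mathrm{Ai}(-x)$ |

The plant is fixed in all limits. The symbol $\lesssim$ denotes an inequality up to a constant, and $O(n^{-\infty})$ denotes decay faster than every power of $n$.

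Since $e=1$ on $[0,1]$, we have $a=\int_0^\infty|f|\,d\theta>0$. Removing the waiting interval from the closed-loop transfer gives

$$
F:=\frac{e^{p}PC}{1+PC}=1-p\widehat f,\qquad
\boxed{R:=\frac1{CH}=\frac1F-e^{-p}.} \tag{2}
$$

Here $R=R_1/R_0$ for coprime polynomials of degree at most $n+N$. If the output is monotone, $F$ is the Laplace transform of the probability measure $\mu(d\theta)=y'(1+\theta)\,d\theta$, whose mean is $a$.

## 3. An exact inequality between order and bandwidth

Where $1/F$ varies slowly along the imaginary axis, the rational function in (2) must follow the rotation of $e^{-p}$. The next result shows that each turn uses one state.

**Theorem 1 (Order inequality).** *For every admissible controller of order at most $n$ with a monotone output,*

$$
\boxed{\frac1{2\pi}\int_{-\infty}^{\infty}\left(1-\frac{a}{|F(i\omega)|^2}\right)_+d\omega\le n+N.} \tag{3}
$$

*The integrand is taken to be zero where $F$ vanishes.*

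*Proof.* Fix $\omega_0$. Choose $m$ distinct points $p_j\in i(\omega_0+2\pi\mathbb Z)$ with $F(p_j)\ne0$. Let $[g]$ be the Loewner matrix with entries $(g(p_j)-g(p_k))/(p_j-p_k)$ and diagonal $g'(p_j)$.

The polynomial $(R_1(p)R_0(q)-R_1(q)R_0(p))/(p-q)$ has degree less than $n+N$ in each variable. Hence $[R]$ has rank at most $n+N$. The exponential takes the same value at all the points, so (2) gives

$$
[R]=e^{-i\omega_0}I+[1/F].
$$

Thus $[1/F]$ is an isometry on the null space of $[R]$, and its trace norm is at least $m-n-N$. On the other hand,

$$
[1/F]_{jk}=\int\mu(d\theta)\int_0^\theta\frac{e^{-p_ju}}{F(p_j)}\,\frac{e^{-p_k(\theta-u)}}{F(p_k)}\,du .
$$

This is an integral, of total weight $a$, of rank-one matrices with trace norm $\sum_j|F(p_j)|^{-2}$. Therefore

$$
\sum_j\left(1-\frac{a}{|F(p_j)|^2}\right)\le n+N.
$$

Take the supremum over the choice of points and integrate over $0\le\omega_0<2\pi$. ∎

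## 4. The lower bound and its equality case

By (3), the gain must fall to about $\sqrt a$ outside a frequency set of measure about $2\pi n$. Causality converts this attenuation into the lag $b_n$. Nonnegativity of $\mu$ adds a second term, which is fixed by the following problem.

### 4.1 An extremal problem solved at the Airy zeros

**Lemma 2 (Least mean under a cubic bound).** *Let $\nu$ be a probability measure on $\mathbb R$ whose transform $\Psi(z)=\int e^{-zx}d\nu$ converges absolutely for $\operatorname{Re}z>0$ and satisfies*

$$
|\Psi(z)|\le\exp\bigl(\operatorname{Re}(z^3)/12\bigr)\qquad(\operatorname{Re}z>0). \tag{4}
$$

*Then its mean $\bar\nu$ is at least $\zeta$. If $\bar\nu=\zeta$, then $\nu$ has density $[\mathrm{Ai}(-x)/(x-\zeta)]^2$.*

*Proof.* The left tail has exponential moments, and we may assume $\bar\nu<\infty$. For $\varepsilon\ge0$ and $c>0$ put

$$
h_\varepsilon(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=c}\frac{e^{zx}\Psi(z)}{(1+\varepsilon z)^6}\,dz .
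$$

By (4), the integrand has Gaussian decay. Thus $h_\varepsilon$ is entire, and $h_\varepsilon\to h_0$ pointwise as $\varepsilon\to0$. On the real line, Fourier inversion identifies $h_0$ with the density of $\nu$, and $h_\varepsilon$ with its convolution with a gamma law of mean $6\varepsilon$. In particular these functions do not depend on $c$. Gaussian integration gives

$$
|h_\varepsilon(x)|\le\frac{(1+\varepsilon c)^{-6}}{\sqrt{\pi c}}
\exp\left(c\operatorname{Re}x+\frac{(\operatorname{Im}x)^2}{c}+\frac{c^3}{12}\right).
$$

Let $x=(u+iv)^2$ with $u,v\ge0$ and $|x|\ge1$, and put $\xi=\frac23x^{3/2}$. If $v\ge1/|x|$, take $c=2v$. The exponent becomes $4u^2v-\frac43v^3=2\operatorname{Im}\xi$. If $v<1/|x|$, take $c=1/|x|$. The exponent and $\operatorname{Im}\xi$ are then both bounded. Hence, in the closed upper half-plane,

$$
|h_\varepsilon(x)|\lesssim|x|^{1/2}e^{2\operatorname{Im}\xi}. \tag{5}
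$$

For fixed $\varepsilon>0$, the factor $|x|^{1/2}$ improves to $|x|^{-3}$ on the rays $\arg x=\pi/4$ and $3\pi/4$, where $v\asymp|x|^{1/2}$.

Write $A(x)=\mathrm{Ai}(-x)$, $B(x)=\mathrm{Bi}(-x)$, and $m=1-iB/A$. Define radii $r_j$ by $\frac23r_j^{3/2}=(j+\frac14)\pi$. The Airy connection formula and asymptotics (DLMF, §§9.2 and 9.7) give

$$
|A|\asymp|x|^{-1/4}e^{\operatorname{Im}\xi},\qquad
|A-iB|=2|\mathrm{Ai}(xe^{-i\pi/3})|\asymp|x|^{-1/4}e^{-\operatorname{Im}\xi}
$$

for large $|x|$ on the two rays and on the upper semicircles $|x|=r_j$. Thus $|m|\lesssim e^{-2\operatorname{Im}\xi}$ there. The Wronskian of $\mathrm{Ai}$ and $\mathrm{Bi}$ is $1/\pi$, so $m$ has residue $-i/[\pi A'(\zeta_k)^2]$ at $\zeta_k$.

Let $\varepsilon>0$ and $\varphi_r(x)=(x-\zeta)/(1+x^4/r^4)$. Integrate $h_\varepsilon\varphi_rm$ around the upper half-disc of radius $r_j$, indented above the zeros $\zeta_k$. For fixed $r$, the large arc contributes $O(r_j^{-3/2})$. The two poles of $\varphi_r$ contribute $O(r^2r^{-3})$. Since $\operatorname{Re}m=1$ on the real line, taking real parts and letting $j\to\infty$ gives

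$$
\int h_\varepsilon\varphi_r\,dx=\sum_k\frac{h_\varepsilon(\zeta_k)\varphi_r(\zeta_k)}{A'(\zeta_k)^2}+O(1/r).
$$

Let $r\to\infty$, using monotone convergence on each side of $\zeta$:

$$
\bar\nu+6\varepsilon-\zeta=\sum_{k\ge2}(\zeta_k-\zeta)\frac{h_\varepsilon(\zeta_k)}{A'(\zeta_k)^2}\ge0 .
$$

Letting $\varepsilon\to0$ proves $\bar\nu\ge\zeta$.

At equality the same limit gives $h_0(\zeta_k)=0$ for all $k\ge2$. These zeros are at least double because $h_0\ge0$. Hence $(x-\zeta)^2h_0/A^2$ is entire. By (5) and conjugate symmetry, it is $O(|x|^3)$ on the circles $|x|=r_j$, so it is a polynomial. For large positive $x$,

$$
A(x)^2=\pi^{-1}x^{-1/2}\,[\cos^2(\xi-\pi/4)+o(1)].
$$

A nonconstant polynomial would therefore make the mean infinite. Finally, the same contour integration applied to $mA^2/(x-\zeta)^2$ gives $\int A^2/(x-\zeta)^2\,dx=1$, so the constant is one. ∎

### 4.2 Rescaling a fast monotone response

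Define

$$
\mathcal Y(x)=\int_{-\infty}^x\left(\frac{\mathrm{Ai}(-u)}{u-\zeta}\right)^2du .
$$

**Proposition 3 (Lower bound and shape at equality).** *Along a sequence $n\to\infty$, consider admissible controllers of order at most $n$ with monotone outputs $y_n$. Suppose $x_n=(a-b_n)/w_n$ is bounded above. Then $\liminf x_n\ge\zeta$. If $x_n\to\zeta$, then $y_n(1+b_n+w_nx)\to\mathcal Y(x)$ uniformly in $x$.*

*Proof.* Put

$$
\rho^2=e^{-\pi\beta}=\frac{\ell^2}{n},\qquad \sigma=(4\beta)^{1/3},\qquad
\Omega=\frac{\pi(n+N)}{1-a/\rho^2}.
$$

Since $a/\rho^2=O(1/\ell)$,

$$
\beta/\Omega=b_n+o(w_n),\qquad \sigma/\Omega\sim w_n. \tag{6}
$$

In particular, $\Omega a\le\beta+O(\sigma)$. Let $\Phi(p)=F(\Omega p)$ and $Z=\{\omega>0:|\Phi(i\omega)|\le\rho\}$. By (3) and symmetry, the complement of $Z$ in $(0,\infty)$ has measure at most one. Since $|\Phi|\le1$ in the right half-plane, the Poisson inequality gives

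$$
\log|\Phi(p)|\le-\beta\operatorname{Re}\int_Y\frac{p\,d\omega}{p^2+\omega^2}
\qquad(\operatorname{Re}p>0) \tag{7}
$$

for every measurable $Y\subset Z$.

We first show that $Z$ is close to $[1,\infty)$. Take $Y=Z$, divide by $p>0$, and let $p\downarrow0$. This yields

$$
\int_Z\omega^{-2}d\omega\le\Omega a/\beta\le1+O(\beta^{-2/3}).
$$

Put $U=Z\cap(0,1)$ and $V=[1,\infty)\setminus Z$. The measure bound says $|V|\le|U|$, and hence

$$
\int_U(\omega^{-2}-1)\,d\omega=O(\beta^{-2/3}).
$$

It follows that $|U|\to0$ and that $|U\cap(0,\beta^{-1/6})|=O(1/\beta)$. Now take $Y=Z\cap[\beta^{-1/6},\infty)$. On $U\cap Y$ we have $\omega^{-4}\le1+2\beta^{1/3}(\omega^{-2}-1)$. Consequently,

$$
\int_Y\omega^{-2}d\omega\ge1-O(1/\beta),\qquad \int_Y\omega^{-4}d\omega\to\frac13 .
$$

Fix $z$ with $\operatorname{Re}z>0$, put $p=z/\sigma$, and insert

$$
\frac p{p^2+\omega^2}=\frac p{\omega^2}-\frac{p^3}{\omega^2(\omega^2+p^2)}
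$$

into (7). Since $p/\omega\to0$ uniformly on $Y$,

$$
\log\bigl|e^{\beta z/\sigma}\Phi(z/\sigma)\bigr|\le\operatorname{Re}(z^3)/12+o(1).
$$

The function inside the modulus is the transform of the law $\nu_n$ of $(\Omega\theta-\beta)/\sigma$ under $\mu$. The left tails of these laws thus have bounded exponential moments of every order. Their means $(\Omega a-\beta)/\sigma$ are bounded above, so the sequence is tight.

Along any weakly convergent subsequence the transforms converge, by uniform integrability, and the limit satisfies (4). By Fatou's lemma, its mean is at most the lower limit of the means. Lemma 2 and (6) give $\liminf x_n\ge\zeta$.

If $x_n\to\zeta$, every limit has mean $\zeta$ and hence distribution function $\mathcal Y$. This function is continuous, so the convergence of distribution functions is uniform. Equation (6) transfers it to the stated variables. ∎

## 5. Rational controllers that reach the bound

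For a transform $K$ with kernel $k$, write

$$
\|K\|_1=\int e^\theta|k(\theta)|\,d\theta,\qquad \|K\|_\infty=\operatorname*{ess\,sup}_\theta e^\theta|k(\theta)| .
$$

Then $\|K_1K_2\|_r\le\|K_1\|_1\|K_2\|_r$ for $r=1,\infty$. Auxiliary kernels of compact support may extend to negative times. A causal kernel is called *negligible* if it is $O(n^{-10}e^{-2\theta})$, uniformly in $\theta$.

### 5.1 Realization and internal stability

**Lemma 4 (Realization).** *Let $Q_*,M_*$ be real, stable, strictly proper rational functions with finite norms $\|\cdot\|_\infty$. Put*

$$
c=M_*(0),\qquad \Delta=M_*-e^{-p}Q_*,\qquad F_*=\frac{Q_*}{c-\Delta}.
$$

*Assume $\|\Delta\|_1<c$ and $n\ge\deg Q_*+\deg M_*+2N$.*

*(i) If the kernel of $F_*$ is at least a positive multiple of $e^{-\theta}$ on $\theta>0$, then $a_n^{\rm mon}\le-F_*'(0)$.*

*(ii) If the same holds for $(1-F_*)/p$, then $a_n^{\rm no}\le-F_*'(0)$.*

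*Proof.* Let $r$ be the relative degree of $H$, let $\Lambda=(1+\varepsilon p)^{-r}$ with $\varepsilon>0$ small, and set

$$
C=\frac{\Lambda Q_*}{H\,(c-\Lambda M_*)}.
$$

This controller is proper and has order at most $n$. The map

$$
\frac C{1+PC}=\frac{\Lambda Q_*}{H\,(c-\Lambda\Delta)}
$$

has no pole in the closed right half-plane. With coprime representations $H=H_1/H_0$ and $C=C_1/C_0$, it equals $H_0C_1/(H_0C_0+H_1C_1e^{-p})$. A characteristic root in that half-plane would therefore be a zero of $C_1$, and then also of $C_0$, which is impossible. The loop is retarded, so it is internally exponentially stable (Hale and Verduyn Lunel, 1993).

Its shifted transfer is $F=\Lambda Q_*/(c-\Lambda\Delta)$, and $F(0)=1$. As $\varepsilon\to0$, we have $\|\Lambda\Delta-\Delta\|_1\to0$. Hence $Q_*/(c-\Lambda\Delta)\to F_*$ in $\|\cdot\|_\infty$. In case (i), this function has a positive kernel for small $\varepsilon$, and convolution with $\Lambda$ preserves the sign. For case (ii), write

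$$
\frac{1-F}p=\frac1{c-\Lambda\Delta}\left[\frac{c-\Delta-Q_*}p+\frac{1-\Lambda}p(\Delta+Q_*)\right].
$$

The first term in the bracket is the tail integral of $\Delta+Q_*$ and has finite norm $\|\cdot\|_\infty$. Also $\|(1-\Lambda)/p\|_1\to0$. The expression therefore tends to $(1-F_*)/p$ in $\|\cdot\|_\infty$, and the error is positive for small $\varepsilon$. In both cases $a=-F'(0)\to-F_*'(0)$. ∎

### 5.2 Counting the states of a finite-support kernel

The next step uses damped periodic functions, as do the matrix-exponential constructions cited in the introduction.

**Lemma 5 (Order of an approximant).** *Let $k$ be a real continuous kernel, bounded by $n^2$ and supported in $[0,T]$, where $T\le2$. Put $\lambda=15\ell/T$. Suppose $|K(-\lambda+i\omega)|\le n^{-15}\omega^{-2}$ for $|\omega|>W>0$. Then there is a real, stable, strictly proper rational $\widetilde K$ of order at most $WT/\pi+1$ such that $\widetilde K-K$ is negligible.*

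*Proof.* The $T$-periodic extension of $e^{\lambda\theta}k(\theta)$ has Fourier coefficients $T^{-1}K(-\lambda+2\pi ij/T)$. Keep the terms with $|2\pi j/T|\le W$ and multiply by $e^{-\lambda\theta}$. For $\theta\ge0$ this gives a sum of at most $WT/\pi+1$ exponentials, equal to

$$
\sum_{j\ge0}n^{-15j}k(\theta-jT)+O(n^{-15}e^{-\lambda\theta}).
$$

Everything except the term $j=0$ is negligible. ∎

Fix an even smooth function $\psi$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac14,\frac14]$, such that

$$
\int\psi=1,\qquad |\widehat\psi(p)|\lesssim\exp\bigl(|\operatorname{Re}p|-|p|^{1/2}\bigr). \tag{8}
$$

For example, convolve the indicator of $[-\frac12,\frac12]$ with an even probability density of Gevrey order $3/2$ supported in $[-\frac14,\frac14]$. If $k$ has a bounded Fourier transform $K(i\xi)$ supported in $[-W,W]$, then $k(\theta)\psi(\theta/h)$ has Laplace transform

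$$
\frac h{2\pi}\int_{-W}^{W}K(i\xi)\,\widehat\psi\bigl(h(p-i\xi)\bigr)\,d\xi . \tag{9}
$$

With $K=1$ and $W=\infty$, this integral equals one.

### 5.3 A nonnegative front with prescribed attenuation

**Lemma 6 (Band-limited front).** *Fix $\varepsilon>0$ and write $\sigma=(4\beta)^{1/3}$. For all large $\beta$ there is a probability density $\phi$ on $\mathbb R$, with Fourier transform supported in $[-1,1]$, such that*

$$
\int_{-\infty}^0\phi\,dx\le e^{-\pi\beta/2},\qquad
\int_0^\infty x\phi\,dx\le\beta+(\zeta+\varepsilon)\sigma .
$$

*Proof.* The function $\mathrm{Ai}(x-\zeta)$ solves $-v''+xv=\zeta v$ and vanishes at zero. Approximating it gives a real $v\in C_c^\infty(0,\infty)$ with

$$
\int v^2=1,\qquad \int(v'^2+xv^2)<\zeta+\varepsilon.
$$

Let $V$ be its Laplace transform and put

$$
\Gamma(p)=\sqrt\sigma\,(1+4p^2)\,V(\sigma p)\exp\left(-\frac\beta2\arctan2p\right).
$$

This function belongs to the Hardy space $H^2$ of the right half-plane. On $p=i\omega$, its last factor has modulus one for $|\omega|<\frac12$ and modulus $e^{-\pi\beta/4}$ for $|\omega|>\frac12$. Let $g$ be the real function with Fourier transform $\Gamma(i\omega)\mathbf 1_{|\omega|<1/2}$. Plancherel's identity gives $\int g^2\to1$.

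The inverse transform of $\Gamma$ is causal. At negative times, $-g$ therefore equals the inverse transform of the omitted frequencies, so

$$
\int_{-\infty}^0g^2\,dx=o(e^{-\pi\beta/2}).
$$

The factor $1+4p^2$ makes the truncated transform Lipschitz, and differentiating it gives $\|xg\|_{L^2}=O(\beta)$. By Cauchy–Schwarz, $\int_{-\infty}^0|x|g^2\,dx\to0$.

On the retained band,

$$
-\operatorname{Re}\frac{\Gamma'}{\Gamma}(i\omega)=\frac{\beta}{1-4\omega^2}-\sigma\operatorname{Re}\frac{V'}{V}(i\sigma\omega).
$$

Put $u=\sigma\omega$ and $\kappa=1-4u^2/\sigma^2$. Since $4\beta=\sigma^3$, Plancherel's identity yields

$$
\frac1\sigma\int(x-\beta)g^2\,dx
=\frac1{2\pi}\int_{|u|<\sigma/2}\Bigl[\kappa u^2|V(iu)|^2-\kappa^2\operatorname{Re}\bigl(V'(iu)\overline{V(iu)}\bigr)\Bigr]du .
$$

The right side tends to $\int(v'^2+xv^2)$. Take $\phi=g^2/\int g^2$. ∎

### 5.4 Keeping the echoes nonnegative

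The front of Lemma 6 will produce echoes at integer times. The first two are covered by narrow positive pulses of mass $1/n$. The later ones are small enough to be covered by the kernel $e^{-\theta}/n$.

**Proposition 7 (Upper bound).** $\limsup\,(a_n^{\rm mon}-b_n)/w_n\le\zeta$.

*Proof.* Fix $\varepsilon>0$ and now choose

$$
\Omega=\pi n\left(1-\frac2\ell\right),\qquad
\rho^2=e^{-\pi\beta}=\frac1{n\ell^{10}},\qquad
h=\frac{\ell^4}n,\qquad \tau=40h .
$$

These values also satisfy (6).

*The three kernels.* Take $\phi$ from Lemma 6. By Markov's inequality, $\Omega\phi(\Omega\theta)\psi(\theta/h)\mathbf 1_{\theta>0}$ has mass $1-O(\ell^{-3})$. Normalize it and convolve it with $n\psi(n\theta-1)$. The result is a smooth probability density on $[0,2h]$, bounded by $n$. Its transform $Q$ satisfies

$$
-Q'(0)\le b_n+(\zeta+\varepsilon+o(1))w_n. \tag{10}
$$

The mass removed at negative times is at most $\rho$, and $hn/\ell=\ell^3$. Thus (8) and (9) give

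$$
|Q(i\omega)|\lesssim\rho\,e^{-|\omega/n|^{1/2}}\qquad(|\omega|\ge\Omega+n/\ell).
$$

Let $\chi$ and $S$ have the even kernels

$$
\frac{\sin[(\Omega+2n/\ell)\theta]}{\pi\theta}\,\psi(\theta/h)
\quad\text{and}\quad
\eta\,\psi(\theta/\tau),\qquad \eta=\frac1{n\tau}\asymp\ell^{-4}.
$$

By (9), $\chi$ is bounded on the imaginary axis and equals $1+O(n^{-\infty})$ there for $|\omega|\le\Omega+n/\ell$. It is $O(n^{-\infty})\omega^{-2}$ when $\omega=\operatorname{Im}p$ satisfies $|\omega|\ge\Omega+3n/\ell$ and $|\operatorname{Re}p|\le15\ell$. By Fourier inversion, $e^{-p}(1-\chi)S$ is negligible.

The uncancelled part $X=(1-\chi)Q$ has a kernel supported in $[-h,3h]$. Fourier inversion also gives

$$
\|X\|_1\lesssim\ell^4\rho,\qquad \|QX^j\|_\infty\lesssim n\rho^{j+1}\quad(j=1,2,3). \tag{11}
$$

Since $\chi$ is even, both $X(0)$ and $X'(0)$ are $O(n^{-\infty})$.

*The controller and its order.* The functions

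$$
D=e^{-(1-\tau)p}\chi,\qquad Q_1=e^{-\tau p}(Q+S),\qquad S_1=e^{-\tau p}S
$$

are causal. Apply Lemma 5 to $D$ with $T=1$ and $W=\Omega+3n/\ell$. For large $n$, the resulting order is at most $n-n/\ell$. By (8), the lemma also applies to $Q,Q_1,S_1$ with $T=\ell^{-5}$ and $W=n\ell^3$. These three orders are $O(n/\ell^2)$. Set

$$
\boxed{Q_*=\widetilde Q+\frac1{n(p+1)},\qquad
M_*=\frac{\widetilde D\widetilde Q_1}{1-\widetilde D\widetilde S_1}+\frac{\mathrm e}{n(p+1)}.}
$$

Because $\|D\|_1\lesssim\ell^4$ and $\|S_1\|_1\lesssim1/n$, the function $M_*$ is stable. Its first term is a feedback interconnection using each block once. Hence $\deg Q_*+\deg M_*+2N\le n$ for large $n$.

Up to errors $O(n^{-9})$ in both norms, that first term equals $e^{-p}(Q-X+S)/(1-e^{-p}S)$. Expanding it gives

$$
\Delta=-e^{-p}X+\Pi+\mathcal E,\qquad
\Pi=e^{-p}S+e^{-2p}SQ+J,\qquad
J=\frac{\mathrm e-e^{-p}}{n(p+1)}. \tag{12}
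$$

The kernel of $J$ is $n^{-1}e^{1-\theta}\mathbf 1_{[0,1)}\ge0$. Apart from the approximation errors, every term of $\mathcal E$ contains $S^2$ or $SX$. Therefore

$$
\|\Pi\|_1\lesssim\frac1n,\qquad \|\Pi\|_\infty\lesssim\eta,\qquad
\|\mathcal E\|_1+\|\mathcal E\|_\infty=o(1/n).
$$

In particular, $\|\Delta\|_1\to0$ and $c=1+O(1/n)$.

*The sign of the response.* Write $\simeq$ for equality up to $o(1/n)$ in $\|\cdot\|_\infty$. By (11), $\|QX\Pi\|_\infty\lesssim\rho^2$ and $\|QX^3\|_\infty\lesssim n\rho^4$. Also $\|Q\Pi^2\|_\infty\lesssim\eta/n$. All three bounds are $o(1/n)$, so

$$
Q\Delta^2\simeq e^{-2p}QX^2,\qquad Q\Delta^3\simeq0 .
$$

The geometric series for $cF_*=Q_*/(1-\Delta/c)$ now gives

$$
cF_*\simeq\frac1{n(p+1)}+Q+\frac{QJ}c+\frac{e^{-p}}c\,(SQ-QX)
+\frac{e^{-2p}}c\left(SQ^2+\frac{QX^2}c\right). \tag{13}
$$

The kernels of $QX$ and $QX^2$ are supported in $[-2h,8h]$ and are $O(\ell^{-10})$. The nonnegative kernels of $SQ$ and $SQ^2$ equal $\eta\asymp\ell^{-4}$ throughout that interval. Each of the five terms in (13) therefore has a nonnegative kernel. The first term absorbs the error hidden in $\simeq$, and the kernel of $F_*$ is at least $e^{-\theta}/(2n)$ for large $n$.

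*The area.* Equation (12) gives $\Delta'(0)=O(1/n)$. Hence

$$
-F_*'(0)=-\frac{Q_*'(0)+\Delta'(0)}{Q_*(0)}=-Q'(0)+O(1/n).
$$

Since $1/n=o(w_n)$, Lemma 4 and (10) bound the upper limit by $\zeta+\varepsilon$. The number $\varepsilon>0$ was arbitrary. ∎

## 6. The two-term law and the shape of every optimal sequence

**Theorem 8 (Fastest monotone response).** *For every plant of Section 2, as $n\to\infty$,*

$$
\boxed{a_n^{\rm mon}=\frac{\log n+(\zeta+o(1))\,(4\pi^2\log n)^{1/3}}{\pi^2n}.}
$$

*If admissible controllers of order at most $n$ have monotone outputs $y_n$ and excess areas $a_n^{\rm mon}+o(w_n)$, then*

$$
\boxed{y_n(1+b_n+w_nx)\longrightarrow\int_{-\infty}^x\left(\frac{\mathrm{Ai}(-u)}{u-\zeta}\right)^2du}
$$

*uniformly in $x\in\mathbb R$.*

*Proof.* Choose monotone loops whose excess areas are within $o(w_n)$ of the infimum. Proposition 7 gives $\limsup x_n\le\zeta$. Proposition 3 then gives $x_n\to\zeta$ and the convergence of the outputs. ∎

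The limiting response has zero slope at each of $\zeta_2,\zeta_3,\ldots$. It climbs through infinitely many momentary stops, at each of which the monotonicity constraint is active. Its remaining error is asymptotic to $x^{-3/2}/(3\pi)$.

## 7. Why forbidding overshoot costs no logarithm

When backward motion is allowed, the echoes need not become small as $n$ grows. It is enough to keep each of them below the target for a short time.

**Theorem 9 (Unrestricted and nonovershooting responses).** *There is an absolute constant $K_0$ such that, for every plant of Section 2 and all sufficiently large $n$,*

$$
\boxed{\frac1{2\pi(n+N+1)}\le a_n^{\rm all}\le a_n^{\rm no}\le\frac{K_0}n.}
$$

*Consequently $a_n^{\rm mon}/a_n^{\rm no}\asymp\log n$.*

*Proof. Lower bound.* By (2), $|F(i\omega)-1|\le a|\omega|$. At $\omega=j\pi$ with integer $|j|<1/(2\pi a)$, we therefore have $|1/F-1|<1$. Thus $\operatorname{Re}(1-R)$ has sign $(-1)^j$ there. The function $|R_0(i\omega)|^2\operatorname{Re}(1-R(i\omega))$ is a real polynomial of degree at most $2(n+N)$. Counting its sign changes gives $1/(2\pi a)\le n+N+1$.

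*Upper bound.* Let $m=\lfloor\gamma n\rfloor$, where $0<\gamma\le1/60$ will be fixed below. The constants in $\lesssim$ do not depend on $\gamma$. With $\langle\theta\rangle$ denoting the distance to the nearest integer, summing a geometric series shows that

$$
t_m(\theta):=\frac1{m^2}\Bigl|\sum_{j=0}^{m-1}(1-1/m)^je^{2\pi ij\theta}\Bigr|^2\asymp(1+m\langle\theta\rangle)^{-2}.
$$

Take the model error

$$
f_0(\theta)=\kappa\bigl[e^{-2\theta}t_m(\theta)+e^{-\theta}/m\bigr],
$$

with $\kappa\asymp1$ chosen so that $f_0(0)=1$. Then $\int_0^\infty f_0\lesssim1/m$, and

$$
f_0(\theta-u)\lesssim e^{2u}(1+m\langle u\rangle)^2f_0(\theta)\qquad(0\le u\le\theta). \tag{14}
$$

Define $q=-(\kappa e^{-2\theta}t_m)'$ on the whole line, and let $Q$ be the transform of $q\mathbf 1_{\theta\ge0}$. Bernstein's inequality gives $|q|\lesssim m$ on $[-1,1]$.

Let $\varphi$ be the Schwartz function with Fourier transform $\psi$. In this proof, let $\chi$ have kernel $k(\theta)=n\varphi(n\theta)\psi(2\theta)$. By (8) and (9), Lemma 5 applies to $D=e^{-p}\chi$ with $T=3/2$ and $W=9n/8$. Set

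$$
Q_*=Q+\frac\kappa{m(p+1)}=1-p\widehat f_0,\qquad
M_*=\widetilde DQ+\frac{\kappa\mathrm e}{m(p+1)} .
$$

The order required in Lemma 4 is at most $0.54n+4m+2N+1$, which is below $n$ for large $n$.

Formula (9) also gives $\chi=1+O(n^{-\infty})$ for $|\operatorname{Re}p|\le2$ and $|\operatorname{Im}p|\le n/8$. This region contains zero and all exponents of $q$, so $q-k*q=O(n^{-\infty})e^{-2\theta}$. Up to a negligible term, $(1-\chi)Q$ therefore has the kernel

$$
x_0=\begin{cases}-k*(q\mathbf 1_{\theta\ge0}),&\theta<0,\\ \phantom{-}k*(q\mathbf 1_{\theta<0}),&\theta\ge0.\end{cases}
$$

It is supported in $[-\frac12,\frac12]$ and satisfies

$$
|x_0(\theta)|\lesssim m(1+n|\theta|)^{-4},\qquad \int x_0=O(n^{-10}).
$$

Hence the kernel of $\Delta$ is

$$
d(\theta)=-x_0(\theta-1)+\frac\kappa me^{1-\theta}\mathbf 1_{[0,1)}+d_1(\theta),
$$

where both norms of $d_1$ are $O(n^{-8})$. Thus $c\to1$, and $\|\Delta\|_1\lesssim\gamma$ for large $n$. The shifted error has transform

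$$
\frac{1-F_*}p=\frac{\widehat f_0+(\Delta(0)-\Delta)/p}{c-\Delta}.
$$

The numerator has kernel $f_0(\theta)+\int_\theta^\infty d$. The tail integral of the first part of $d$ is $O(\gamma)f_0$ in absolute value. That of the second lies between $0$ and $\mathrm ef_0$, and that of the third is $o(1)f_0$. For small $\gamma$ and large $n$, the numerator therefore lies between $f_0/2$ and $4f_0$.

By (14), $|x_0(\cdot-1)|*f_0\lesssim\gamma f_0$. The other two parts of $|d|*f_0$ are $O(m^{-2})e^{-\theta}=o(1)f_0$. Fix $\gamma$ so small that also $\|\Delta\|_1<c$ and $|d|*f_0\le cf_0/20$ for large $n$. The convolution series then places the kernel of $c(1-F_*)/p$ between

$$
\left(\frac12-\frac4{19}\right)f_0\qquad\text{and}\qquad\frac{80}{19}f_0 .
$$

Lemma 4(ii) gives $a_n^{\rm no}\lesssim1/m$. The final assertion follows from Theorem 8. ∎

## 8. Interpretation and scope

The logarithm comes from the echo. A frequency component that the controller cannot cancel returns with its amplitude squared. A monotone output can absorb the resulting oscillation only by saving part of its rise for that later time, and the saved part is charged to the error area. The uncancelled gain must therefore be about $\sqrt a$. Since $n$ states cancel the delay over a band of about $\pi n$, causal attenuation to that level costs a lag of about $\log(1/a)/(\pi^2n)$.

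The criterion of Tomov (2026) is $(A_e^2+\alpha A_u^2)^{1/2}$, where $A_u$ is the centered command area. In delay units, its infimum over each class of Table 1 tends to one plus the corresponding excess as $\alpha\downarrow0$. Theorems 8 and 9 thus describe its small-weight limit under an order restriction. The constructions do not minimize the criterion at a fixed positive weight.

The restriction to error feedback matters for reference tracking, because a separate feedforward path can invert a known stable plant approximately. Such a path does not help against an unmeasured step disturbance at the output. The deviation caused by that disturbance is exactly $e$, so the same limits govern recovery from it.

The results are nominal and asymptotic. The controllers use the exact plant and delay, and they respect no prescribed command bound. The second term in Theorem 8 exceeds the first until $\log n$ is about 22, so the formula is not a tuning rule for low orders. The sharp constants in Theorem 9 are not determined.

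## 9. Conclusion

For stable, minimum-phase, strictly proper rational plants with pure delay, rational error feedback of order $n$ can approach the unavoidable error area with an excess of order $L/n$, even without overshoot. Requiring monotonicity raises the least excess to $L\log n/(\pi^2n)$ to leading order. The first Airy zero fixes the next term, and every monotone sequence reaching that term has the same limiting transient.

## References

Antoulas, A. C. and Anderson, B. D. O. (1986). On the scalar rational interpolation problem. *IMA Journal of Mathematical Control and Information* 3, 61–88.

Battagliola, M. L. and Peralta, O. (2026). Least-variable harmonic matrix-exponential distributions. arXiv:2609.14612.

de Branges, L. (1968). *Hilbert Spaces of Entire Functions*. Prentice-Hall.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 9: Airy and related functions.

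García, C. E. and Morari, M. (1982). Internal model control. 1. A unifying review and some new results. *Industrial & Engineering Chemistry Process Design and Development* 21, 308–323.

Glover, K., Lam, J. and Partington, J. R. (1991). Rational approximation of a class of infinite-dimensional systems II: Optimal convergence rates of $L_\infty$ approximants. *Mathematics of Control, Signals, and Systems* 4, 233–246.

Gülgönül, Ş. (2026). Monotonic, minimum-settling-time PI tuning for first-order-plus-dead-time plants: A tangency characterization. arXiv:2606.22217.

Hale, J. K. and Verduyn Lunel, S. M. (1993). *Introduction to Functional Differential Equations*. Springer.

Horváth, G., Horváth, I. and Telek, M. (2020). High order concentrated matrix-exponential distributions. *Stochastic Models* 36, 176–192.

Lin, S.-K. and Fang, C.-J. (1997). Nonovershooting and monotone nondecreasing step responses of a third-order SISO linear system. *IEEE Transactions on Automatic Control* 42, 1299–1303.

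Middleton, R. H. (1991). Trade-offs in linear control system design. *Automatica* 27, 281–292.

Taghavian, H. (2025). Fundamental limitations of monotonic tracking systems. arXiv:2508.08844.

Tomov, L. P. (2026). MIACE and monotone tracking: Exact tuning for first-order plants and positive cascades with pure delay. arXiv preprint, October 2026.

Tracy, C. A. and Widom, H. (1994). Level-spacing distributions and the Airy kernel. *Communications in Mathematical Physics* 159, 151–174.
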